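\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}

\newcommand{\PP}{\operatorname{P}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\1}{\bm{1}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Lower bounds for backward estimation of the pre-asymptotic\\
spectral tail process, with application to volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis, Drees, Segers and Warcho\l{} [J.\ Econometrics (2018) 205, 508--525] bootstrap a backward estimator to obtain confidence intervals for the pre-asymptotic spectral tail process. The estimator rests on the time-change formula, an identity between limits. We give sharp lower bounds for the defect of this formula at finite thresholds $u$. Suppose that the defect, uniformly over levels above some $y_0>1$, and the relative deviation of the marginal tail from a power law are both $O(u^{-\rho})$. Then a pre-asymptotic bias that is $o(1/\log u)$ must be $O(u^{-\rho/2})$, and examples show that both rates are optimal. Under extremal independence with polynomial decay, we find the smallest factor by which the formula must overshoot along some thresholds. For iid and stochastic volatility series with a second-order Pareto tail, under geometric mixing and for thresholds in a polynomial range, the estimator has Gaussian, truncated stable or $1$-stable limits. It overshoots by a factor of order $\log n$, its multiplier bootstrap intervals have asymptotic coverage zero, and the independence test based on them has asymptotic size one. For GARCH(1,1) series with known index, we locate the lag at which the formula breaks down, up to a bounded term.
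\end{abstract}

\section{Introduction}

A model for financial returns should reproduce the way in which large shocks follow one another. Data reveal this behavior only at finite thresholds. It is therefore common to compare an estimate with a \emph{pre-asymptotic} quantity, computed from the model at the threshold actually used, as \citet{DM09} do for the extremogram. An empirical frequency estimates the pre-asymptotic probability whether or not that probability is close to its limit. This paper asks how much of this advantage survives when the estimator exploits a property of the limit.

Let $(X_i)_{i\in\mathbb Z}$ be a nonnegative stationary series, for instance of absolute returns. We assume that it is regularly varying with index $\alpha>0$ and spectral tail process $(\Theta_i)$. That is, $v(u)=\PP[X_0>u]$ is regularly varying with index $-\alpha$, and the finite-dimensional laws of $(X_i/X_0)$ given $X_0>u$ converge to those of $(\Theta_i)$. The time-change formula of \citet{BS09} implies
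\begin{equation}\label{eq:tc}
 \bar F_t(y):=\PP[\Theta_t>y]=\EE[\Theta_{-t}^\alpha\,\1(y\Theta_{-t}<1)],\qquad y>0.
\end{equation}
The empirical versions of the two sides are the \emph{forward} and \emph{backward} estimators. They were introduced for Markov chains by \citet{DSW15}. \citet{DDSW18} prove asymptotic normality for general mixing series and observe that the backward estimator is often the less variable one. They bootstrap it to obtain confidence intervals for the aftershock probability
\[
 p_u(y)=\PP[X_t>yX_0\mid X_0>u],
\]
and they use the intervals to test whether exceedances are independent. In doing so one relies on \eqref{eq:tc} at a finite threshold. We call the resulting error the \emph{defect}, and we reserve the word \emph{bias} for $p_u(y)-\bar F_t(y)$.

The closest earlier work is \citet{DK20}, who extend the limit theory to random thresholds. They point out that the two estimators have different pre-asymptotic centers, and they compute both numerically at lag one in some extremally dependent models. Their theorems assume that the biases are negligible. The projection estimator of \citet{DJN21} is likewise analyzed either around its own center or under a bias condition. Under serial extremal independence, that is, $\Theta_t=0$ for $t\ne0$, the Gaussian limits for the backward estimator of $\bar F_t(y)$ vanish. \citet{BKS20} develop inference in that case, but for a different object, the conditional law of a renormalized $X_t$. We are not aware of an earlier lower bound for the defect, nor of a nondegenerate limit for the backward estimator under extremal independence.

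Our first objective is to bound the defect from below without assuming a model. Suppose that the defect and the relative deviation of $v$ from a power law are $O(u^{-\rho})$, the former uniformly over $y\ge y_0>1$. Then there is a gap: the maximal bias over these levels is either $O(u^{-\rho/2})$ or fails to be $o(1/\log u)$. Both ends of the gap are attained (Theorems~\ref{th:gap} and~\ref{th:examples}). If instead $p_u(y)=u^{-\kappa+o(1)}$ with $\kappa>0$ and $y\ge1$, then the ratio of the backward center to $p_u(y)$ has upper limit at least $y^\kappa$. This constant is attained too (Theorem~\ref{th:ratio}).

Our second objective is to determine the defect in the two model classes simulated by \citet{DDSW18}. For stochastic volatility series with a second-order Pareto tail, including iid series, the backward center is of order $v\log(1/v)$, while the target is of order $v$. Under geometric mixing and for thresholds in a polynomial range, we obtain the limit laws of the estimator. In the iid case, the backward version of the interval-based test then rejects independence with probability tending to one. For GARCH(1,1) series, under standard conditions on the innovations and with known $\alpha$, a term of the same order $v\log(1/v)$ takes over at an explicit logarithmic lag.

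Section~\ref{sec:meth} recalls the procedures. The general bounds are stated in Section~\ref{sec:theory} and the volatility models are treated in Section~\ref{sec:app}. All proofs are in Section~\ref{sec:proofs}.

\section{Methodology}\label{sec:meth}

The procedures in this section are those of \citet[Section~2]{DDSW18}, written in terms of survival functions. Unless stated otherwise, the lag $t\ge1$ and the level $y\ge1$ are fixed.

\subsection{Estimators}

We observe $X_{1-t},\dots,X_{n+t}$ and choose a deterministic threshold $u_n$. Put $v_n=v(u_n)$, $k_n=nv_n$ and $K_n=\sum_{i=1}^n\1(X_i>u_n)$. With the Hill estimator $\hat\alpha_n=K_n/\sum_{i=1}^n\log^+(X_i/u_n)$, the forward and backward estimators are
\begin{align*}
 \hat p_n(y)&=\frac1{K_n}\sum_{i=1}^n\1(X_i>u_n,\ X_{i+t}>yX_i),\\
 \hat b_n(y)&=\frac1{K_n}\sum_{i=1}^n\Big(\frac{X_{i-t}}{X_i}\Big)^{\hat\alpha_n}\1(X_i>u_n,\ X_i>yX_{i-t}).
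\end{align*}
The population version of $\hat\alpha_n$ is $a_u=1/\EE[\log(X_0/u)\mid X_0>u]$, which tends to $\alpha$. That of $\hat b_n(y)$ is
\[
 b_u(y)=b_u(y;a_u),\qquad\text{where}\quad
 b_u(y;a)=\EE[(X_0/X_t)^a\,\1(X_t>yX_0)\mid X_t>u].
\]
The defect is $b_u(y)-p_u(y)$. We often omit the argument $y$.

\subsection{Resampling}

Cut $\{1,\dots,n\}$ into consecutive blocks of length $r_n$. Let $\xi_j$ be iid, independent of the data, with mean $0$ and variance $1$. Give the indices in the $j$th complete block the weight $w_i=1+\xi_j$, and any remaining indices the weight $w_i=0$. The multiplier bootstrap version $\hat b_n^*$ is obtained by inserting $w_i$ in every sum above, including those in $K_n$ and $\hat\alpha_n$. Its value is arbitrary when the resulting expression is undefined. Write $q^*_\tau$ for its $\tau$-quantile given the data. For fixed $\tau\in(0,1/2)$, the bootstrap interval is
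\[
 J_n=[\,2\hat b_n-q^*_{1-\tau},\ 2\hat b_n-q^*_\tau\,].
\]
The \emph{rescaled} interval, which follows an idea of \citet{D15}, computes the deviations $\hat b_n-q^*_{1-\tau}$ and $\hat b_n-q^*_\tau$ at a lower threshold $\tilde u_n$ with $\tilde K_n$ exceedances. They are multiplied by $(\tilde K_n/K_n)^{1/2}$ and added to the estimate at $u_n$.

\subsection{Testing independence of exceedances}\label{sec:test}

For continuous iid observations, $p_u(1)=v(u)/2$. The first test in \citet[Section~2.3]{DDSW18} rejects independence when a lower confidence bound for $p_{u_n}(1)$ exceeds $v_n/2$. We call it the \emph{backward interval test} when the bound is the left endpoint of $J_n$. Their S\&P500 analysis uses rescaled backward intervals in this way, with additional conditioning on signs, which we do not consider.

\section{Large-sample theory}\label{sec:theory}

\subsection{Location of the bootstrap interval}

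Statements about the estimators use the following condition. Statements about $b_u$ and $p_u$ do not need it.
\begin{description}
\item[(M)] The $\beta$-mixing coefficients of $(X_i)$ decay geometrically. For some $\eta>0$ and all large $n$, we have $n^{\eta-1}\le v_n\le n^{-\eta}$ and $1\le r_n\le n^{1-\eta}$.
\end{description}

\begin{proposition}\label{pr:location}
Assume \textup{(M)}, and allow $t=t_n=O(\log n)$. If $k_nb_{u_n}/\log n\to\infty$, then $\hat b_n$ and both endpoints of $J_n$ equal $b_{u_n}(1+o_P(1))$. If $k_np_{u_n}/\log n\to\infty$, then $\hat p_n=p_{u_n}(1+o_P(1))$.
\end{proposition}

In this range, the bootstrap cannot make up for a defect of the same order as $p_{u_n}$.

\subsection{Defect and bias}

For $y_0>1$, put
\[
 \Delta(u)=\sup_{y\ge y_0}|b_u(y)-p_u(y)|,\qquad B(u)=\sup_{y\ge y_0}|p_u(y)-\bar F_t(y)|.
\]
Pre-asymptotic centering helps the backward estimator to the extent that $\Delta$ is smaller than $B$.

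\begin{theorem}\label{th:gap}
Let $y_0>1$ and $c,\rho>0$. Suppose that, as $u\to\infty$,
\[
 v(u)=cu^{-\alpha}(1+O(u^{-\rho})),\qquad \Delta(u)=O(u^{-\rho}),\qquad B(u)=o(1/\log u).
\]
Then there is a constant $C$ such that, for all large $u$ and all $y\ge y_0$,
\begin{align}
 |p_u(y)-\bar F_t(y)|&\le C\big(\bar F_t(y)^{1/2}u^{-\rho/2}+u^{-\rho}\big),\label{eq:sqrt}\\
 \Big|\int_u^{eu}p_x(y)\,\frac{dx}x-\bar F_t(y)\Big|&\le Cu^{-\rho}.\label{eq:average}
\end{align}
\end{theorem}

Neither the exponent $\rho/2$ nor the condition on $B$ can be improved.

\begin{theorem}\label{th:examples}
Let $\alpha,\rho>0$, $y_0>1$ and $t\ge1$. Each of the following holds for some stationary, $3t$-dependent, regularly varying series with $v(u)=cu^{-\alpha}$ for $u\ge1$.
\begin{enumerate}
\item[(a)] $\Delta(u)=O(u^{-\rho})$ and $0<\limsup_{u\to\infty}u^{\rho/2}B(u)<\infty$.
\item[(b)] $\Delta(u)=0$ for all large $u$ and $0<\limsup_{u\to\infty}B(u)\log u<\infty$.
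\end{enumerate}
\end{theorem}

\begin{remark}
The limit theory of \citet{DDSW18} works on the scale $k_n^{-1/2}$, and their bias conditions include $B(u_n)=o(k_n^{-1/2})$. A bound $\Delta(u)=O(u^{-\rho})$ makes the defect negligible on this scale for $k_n=o(u_n^{2\rho})$. Under the assumptions of Theorem~\ref{th:gap}, all such thresholds satisfy $B(u_n)=o(k_n^{-1/4})$. In this sense, centering at $p_{u_n}$ can relax the exponent in the bias condition from $1/2$ to $1/4$, as it does in example~(a), and no further. If $p_u(y)$ is eventually monotone in $u$, nothing is gained at that level, since \eqref{eq:average} then gives $p_u(y)-\bar F_t(y)=O(u^{-\rho})$.
\end{remark}

\subsection{Serial extremal independence}

When $p_u(y)\to0$, the natural measure of accuracy is the ratio $b_u(y)/p_u(y)$. The next result needs no second-order condition on $v$. The assumption in its second part is a version of hidden regular variation \citep{LT97,R02}.

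\begin{theorem}\label{th:ratio}
Let $y\ge1$ and $\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $p_u(y)=u^{-\kappa+o(1)}$, then $\limsup_{u\to\infty}b_u(y)/p_u(y)\ge y^\kappa$. For all $\alpha,\kappa,y,t$, there is a $3t$-dependent series satisfying the assumption for which the ratio converges to $y^\kappa$.
\item[(b)] Suppose that $u\mapsto p_u(y)$ is regularly varying with index $-\kappa$, and that the law of $X_t/X_0$ given $\{X_0>u,\,X_t>yX_0\}$ converges to that of a finite variable $H$. Then
\[
 \liminf_{u\to\infty}b_u(y)/p_u(y)\ge\EE[H^\kappa]\in[y^\kappa,\infty].
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{co:coverage}
In the setting of Theorem~\ref{th:ratio}(b), suppose that $\PP[H>1]>0$. Then $\PP[p_{u_n}\in J_n]\to0$ whenever \textup{(M)} holds and $k_np_{u_n}/\log n\to\infty$. In the setting of Theorem~\ref{th:ratio}(a), with $y>1$ and geometric $\beta$-mixing, there are thresholds satisfying these two conditions for which $\liminf_n\PP[p_{u_n}\in J_n]=0$.
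\end{corollary}

At the same thresholds, $\hat p_n/p_{u_n}\to1$ in probability by Proposition~\ref{pr:location}.

\section{Application to volatility models}\label{sec:app}

\subsection{Stochastic volatility and iid series}

We consider the following class.
\begin{description}
\item[(SV)] $X_i=\sigma_iZ_i$, where the $Z_i\ge0$ are iid with $\PP[Z_0>x]=cx^{-\alpha}(1+O(x^{-\alpha\delta}))$ for some $c>0$ and $\delta\in(0,1)$. The series $(\sigma_i)$ is positive, stationary and independent of $(Z_i)$, and $\EE[\sigma_0^m]<\infty$ for all $m\ge1$.
\end{description}
It contains iid series, for which $\sigma_i=1$, and the absolute values of the Student volatility model in \citet[Section~4]{DDSW18}. Put
\[
 c_t=\frac{\EE[\sigma_0^\alpha\sigma_t^\alpha]}{(\EE[\sigma_0^\alpha])^2},\qquad
 \lambda_n=\tfrac12c_t\,nv_n^2,\qquad x_*=y^{-\alpha}.
\]

\begin{theorem}\label{th:sv}
Under \textup{(SV)}, with $v=v(u)$ and as $u\to\infty$,
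\begin{equation}\label{eq:svcenters}
 p_u(y)=\tfrac12c_tx_*\,v\,(1+O(v^\delta)),\qquad b_u(y)=\tfrac12c_t\,v\,(\log(1/v)+O(1)).
\end{equation}
If \textup{(M)} holds too, the backward estimator has the following limits.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\infty$, then $\lambda_n^{-1/2}k_n(\hat b_n-b_{u_n})\dto N(0,x_*)$. The same limit holds for $\lambda_n^{-1/2}k_n(\hat p_n-p_{u_n})$.
\item[(ii)] If $\lambda_n\to\lambda\in(0,\infty)$, then $k_n(\hat b_n-b_{u_n})$ converges to the law with characteristic function
\[
 \exp\Big(\lambda\int_0^{x_*}(e^{\ii sx}-1-\ii sx)\,x^{-2}\,dx\Big).
\]
\item[(iii)] If $\lambda_n\to0$, then $\lambda_n^{-1}k_n(\hat b_n-b_{u_n})+\log(x_*/\lambda_n)$ converges to the $1$-stable law with characteristic function
\[
 \exp\Big(\int_0^\infty\big(e^{\ii sx}-1-\ii sx\1(x\le1)\big)\,x^{-2}\,dx\Big).
\]
\end{enumerate}
Moreover, under \textup{(SV)} and \textup{(M)}, whether or not $\lambda_n$ converges,
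\begin{equation}\label{eq:overshoot}
 \hat b_n/p_{u_n}=y^\alpha\log\min(k_n,1/v_n)+O_P(1),
\end{equation}
and $\hat b_n^*$ and both endpoints of $J_n$ equal $\hat b_n(1+o_P(1))$. In particular, $\PP[p_{u_n}\in J_n]\to0$.
\end{theorem}

Up to location and scale, the laws in (ii) and (iii) are those known in physics as the Vavilov and Landau distributions. Part (i) shows that in the Gaussian regime the overshoot is not offset by any reduction in asymptotic variance.

\begin{corollary}\label{co:size}
Let the $X_i$ be iid and regularly varying, and assume \textup{(M)}. If \textup{(SV)} holds or $nv_n^2/\log n\to\infty$, then the backward interval test rejects independence with probability tending to one. Under \textup{(SV)}, this remains true for the rescaled interval if $v(\tilde u_n)=O(v_n)$.
\end{corollary}

The effect can be large at moderate thresholds. For iid Pareto observations, direct integration gives $b_u(1)/p_u(1)=\log(1/v(u))+1/2$, which is about $4.4$ at the $98\%$ quantile. The corollary does not concern the forward version of the test. Nor does it concern the second test of \citet[Section~2.3]{DDSW18}, which simulates the null distribution of the estimator itself.

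\begin{remark}
Theorem~3.3 of \citet{DDSW18} asserts bootstrap consistency in Kolmogorov distance without excluding degenerate limits. Such an exclusion is needed. Iid Pareto series satisfy the conditions of that theorem with $v_n=n^{-1/2}$ and $r_n=\lceil\log^2n\rceil$. The estimation error is $\hat b_n-\bar F_t(y)=\hat b_n$, which by \eqref{eq:overshoot} is equivalent in probability to a positive deterministic sequence. Since $\hat b_n^*-\hat b_n$ is of smaller order, the distance tends to one.
\end{remark}

\subsection{GARCH(1,1) series}

Extremal dependence delays the logarithmic term but does not remove it.
\begin{description}
\item[(G)] $X_i=\sigma_i|Z_i|$ is stationary, with $\sigma_{i+1}^2=\omega+A_i\sigma_i^2$, $A_i=\alpha_1Z_i^2+\beta_1$ and $\omega,\alpha_1,\beta_1>0$. The $Z_i$ are iid with a density, $\EE[A_0^{\alpha/2}]=1$, and $\EE|Z_0|^{\alpha'}<\infty$ for some $\alpha'>\alpha$.
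\end{description}
Writing $v=v(u)$, define
\[
 \gamma=-\log\min_{0<s<\alpha/2}\EE[A_0^s]>0,\qquad
 \ell(u)=\frac v2\log\frac1v,\qquad
 t^*(u)=\frac1\gamma\Big(\log\frac1v-\frac32\log\log\frac1v\Big).
\]

\begin{theorem}\label{th:garch}
Assume \textup{(G)}, fix $y\ge1$, and let $u\to\infty$ and $t\to\infty$ at arbitrary rates. Then $\bar F_t(y)\sim C_y\,t^{-1/2}e^{-\gamma t}$ for some $C_y>0$, and
\begin{equation}\label{eq:garch}
 p_u(y)=\bar F_t(y)+o\big(\bar F_t(y)+\ell(u)\big),\qquad b_u(y;\alpha)\sim\bar F_t(y)+\ell(u).
\end{equation}
The ratio $b_u(y;\alpha)/p_u(y)$ tends to $1$ if and only if $t-t^*(u)\to-\infty$. It tends to infinity if and only if $t-t^*(u)\to+\infty$.
\end{theorem}

\begin{corollary}\label{co:garch}
Assume \textup{(G)}, \textup{(M)}, $nv_n^2\to\infty$ and $(a_{u_n}-\alpha)\log n\to0$. If $t_n=O(\log n)$ and $t_n-t^*(u_n)$ is bounded below, then $\PP[p_{u_n}\in J_n]\to0$ at lag $t_n$.
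\end{corollary}

Under (M), the condition on $a_{u_n}$ is weaker than the usual bias condition $k_n^{1/2}(a_{u_n}-\alpha)\to0$.

\section{Proofs}\label{sec:proofs}

Raising $X_i$, $u$ and $y$ to a common positive power leaves $v(u)$, $p_u(y)$, $b_u(y)$, their estimators and $J_n$ unchanged. We therefore take $\alpha=1$, except in the proof of Theorem~\ref{th:garch}. Constants $C$ may change from line to line, and $\EE[Y;E]$ means $\EE[Y\1_E]$.

We begin with three estimates. Let $R\in[0,1]$, $N\ge3$ and $a,a'\ge1/2$ with $|a-a'|\log N\le1$. Separating the cases $R\ge N^{-8}$ and $R<N^{-8}$ gives
\begin{equation}\label{eq:exponent}
 |R^{a'}-R^a|\le C|a'-a|\,R^a\log N+N^{-4}.
\end{equation}
Next, assume (M) and $t=O(\log n)$. Let $\phi_i=\phi^{(n)}(X_{i-t},X_i)$ have bounded fourth moments. Bound the covariances at lags up to a large multiple of $\log n$ by $\EE[\phi_0^2]$. At larger lags $h$, use Davydov's inequality, which gives the bound $C\beta_{h-t}^{1/2}$. For $m\le n$ this yields
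\begin{equation}\label{eq:var}
 \var\Big(\sum_{i=1}^m\phi_i\Big)\le Cm\big(\EE[\phi_0^2]\log n+n^{-10}\big).
\end{equation}
Apply this to each block, including the incomplete one. Cross terms vanish because $\EE[\xi_j]=0$, so
\begin{equation}\label{eq:bootvar}
 \EE\Big[\Big(\sum_{i=1}^n(w_i-1)\phi_i\Big)^2\Big]\le Cn\EE[\phi_0^2]\log n+Cn^{-9}+nr_n(\EE[\phi_0])^2.
\end{equation}

Put $V_i(a)=(X_{i-t}/X_i)^a\1(X_i>u_n,\,X_i>yX_{i-t})\in[0,1]$ and
\[
 T(a)=\sum_{i=1}^nV_i(a),\qquad T^*(a)=\sum_{i=1}^nw_iV_i(a),\qquad \mu_n=\EE[T(a_{u_n})]=k_nb_{u_n}.
\]

\begin{lemma}\label{le:hill}
Under \textup{(M)} and for $t=O(\log n)$,
\[
 k_n\hat b_n=T(a_{u_n})+O_P(\mu_nk_n^{-1/2}\log^2n+n^{-3}),\qquad
 k_n\hat b_n^*=T^*(a_{u_n})+O_P(\mu_nn^{-\eta/4}+n^{-3}).
\]
\end{lemma}

\begin{proof}
By Potter's bounds, the second and fourth moments of $\1(X_0>u_n)$ and $\log^+(X_0/u_n)$ are $O(v_n)$. By \eqref{eq:var}, both $K_n/k_n-1$ and $\hat\alpha_n-a_{u_n}$ are $O_P((\log n/k_n)^{1/2})$. By \eqref{eq:bootvar} and (M), their bootstrap versions are $O_P(n^{-\eta/3})$. Now apply \eqref{eq:exponent} with $N=n$ to each summand. The claim follows because $T(a_{u_n})$ and $\sum_i|w_i|V_i(a_{u_n})$ are $O_P(\mu_n)$, while $\sum_i|w_i|=O_P(n)$.
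\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:location}]
We have $n\EE[V_0(a_{u_n})^2]\le\mu_n$ and $\log n=o(\mu_n)$. By \eqref{eq:var} and \eqref{eq:bootvar}, both $T(a_{u_n})$ and $T^*(a_{u_n})$ equal $\mu_n(1+o_P(1))$. Lemma~\ref{le:hill} shows that $\hat b_n/b_{u_n}$ and $\hat b_n^*/b_{u_n}$ tend to one in probability. By Markov's inequality, so do the conditional quantiles of $\hat b_n^*/b_{u_n}$. For $\hat p_n$, apply \eqref{eq:var} to the indicators in its numerator.
\end{proof}

In the next proof, the time-change formula is used to move each pair $(X_0,X_t)$ up the threshold scale by its own ratio $X_t/X_0$. The defects of successive moves are summable. The final step is the usual Tauberian passage from averages to pointwise values by monotonicity; cf.\ \citet[Section~1.7]{BGT87}.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The assumption on $v$ gives $1/a_u=\int_1^\infty v(ux)/(xv(u))\,dx=1+O(u^{-\rho})$. Since $|R^a-R|\le C|a-1|$ for $R\in[0,1]$ and $a\ge1/2$, the assumption on $\Delta$ also holds with $b_u(y;1)$ in place of $b_u(y)$.

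Put $l_0=\log y_0>0$. On $\{X_0X_t>0\}$, let $S=\log X_0$ and $L=\log(X_t/X_0)$. Define finite measures on $(l_0,\infty)$ by
\[
 M_x(I)=e^x\PP[S>x,\,L\in I],\quad
 N_x(I)=\EE[e^{x-L};\,S+L>x,\,L\in I],\quad
 M_\infty(I)=c\PP[\log\Theta_t\in I].
\]
For $u=e^x$ and $I=(\log y,\infty)$, the first two equal $uv(u)p_u(y)$ and $uv(u)b_u(y;1)$. Taking differences and monotone limits, we obtain, uniformly over all intervals $I\subset(l_0,\infty)$,
\begin{equation}\label{eq:MN}
 N_x(I)-M_x(I)=O(e^{-\rho x}),\qquad M_x(I)-M_\infty(I)=o(1/x).
\end{equation}

Fix a large $z$, a number $h\in(0,1]$ and a bounded interval $I=(l,l']$ with $l\ge l_0$. For $j\ge0$, let
\[
 m_j=\EE\Big[\int_{z+jL}^{z+h+jL}e^x\1(S>x)\,dx;\ L\in I\Big].
\]
For $j\ge1$, the set $I_j(x)=\{w\in I:z\le x-jw\le z+h\}$ is an interval. It is empty unless $z+jl\le x\le z+h+jl'$. Fubini's theorem, with the substitution $x\mapsto x+L$ in the second identity, gives
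\[
 \int M_x(I_j(x))\,dx=m_j,\qquad \int N_x(I_j(x))\,dx=m_{j-1},\qquad \int M_\infty(I_j(x))\,dx=hM_\infty(I).
\]
By the first part of \eqref{eq:MN}, $|m_j-m_{j-1}|\le Ce^{-\rho(z+jl_0)}$, where $C$ does not depend on $z$, $h$, $I$ or $j$. By the second part,
\[
 |m_j-hM_\infty(I)|\le(h+j(l'-l))\,o(1/j)\to0,\qquad j\to\infty.
\]
Summing over $j$ gives
\begin{equation}\label{eq:window}
 \Big|\int_z^{z+h}M_x(I)\,dx-hM_\infty(I)\Big|=|m_0-hM_\infty(I)|\le Ce^{-\rho z}.
\end{equation}
By monotone convergence, this extends to $I=(l,\infty)$. Taking $h=1$ proves \eqref{eq:average}.

Since $e^{-x}M_x(I)$ is nonincreasing in $x$,
\[
 \frac{e^{-h}}h\int_z^{z+h}M_x(I)\,dx\le M_z(I)\le\frac{e^h}h\int_{z-h}^zM_x(I)\,dx.
\]
With \eqref{eq:window}, this gives $|M_z(I)-M_\infty(I)|\le C(hM_\infty(I)+e^{-\rho z}/h)$. Take $h=1$ if $M_\infty(I)\le e^{-\rho z}$, and $h=(e^{-\rho z}/M_\infty(I))^{1/2}$ otherwise. This proves \eqref{eq:sqrt}.
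\end{proof}

The examples are built from a single pair of random variables.

\begin{lemma}\label{le:realize}
Let $U,U'\ge1$ have marginal densities bounded by $Cx^{-2}$. Suppose that $u\PP[(U,U')/u\in\cdot\,]$ converges vaguely on $[0,\infty]^2\setminus\{0\}$, possibly to zero. Then there is a stationary, $3t$-dependent, regularly varying series with $v(u)=c/u$ for $u\ge1$, such that the law of $(X_0,X_t)$ restricted to $(0,\infty)^2$ is a positive multiple of the law of $(U,U')$.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ be the two densities. For small $q>0$, the function $((1+q)x^{-2}-qf_1(x)-qf_2(x))/(1-q)$ is the density of a variable $U''\ge1$. Let $(Y_i,Y_i')$ be iid, distributed as $(U,U')$ with probability $q$ and as $(U'',0)$ otherwise. Then $\PP[Y_0>u]+\PP[Y_0'>u]=(1+q)/u$ for $u\ge1$, and $(Y_0,Y_0')$ is regularly varying. With independent fair Bernoulli variables $e_i$, put
\[
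 D_i=e_i(1-e_{i-t})(1-e_{i-2t}),\qquad X_i=D_iY_i+D_{i-t}Y'_{i-t}.
\]
At most one of $D_{-t},D_0,D_t$ is nonzero. Hence $v(u)=(1+q)/(8u)$. Also, $X_0X_t>0$ exactly when $D_0=1$ and $Y_0'>0$, and then $(X_0,X_t)=(Y_0,Y_0')$. Given the Bernoulli variables, a finite stretch of the series is a linear image of finitely many iid regularly varying vectors. So the series is regularly varying.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}]
Let $l_0=\log y_0$ and $l_1=l_0+1$. Let $m(z,w)$ be smooth on $[0,\infty)\times[l_0,l_1]$, with $|m-1|\le1/2$ and $|\partial_zm|\le1/2$. Suppose that $\int_Im(z,w)\,dw\to|I|$ as $z\to\infty$ for each interval $I\subset[l_0,l_1]$. Give $(\log U,\log(U'/U))$ the density proportional to $e^{-z}(m-\partial_zm)$. Then $\PP[\log U>z,\,\log(U'/U)\in dw]$ is proportional to $e^{-z}m(z,w)\,dw$, and Lemma~\ref{le:realize} applies.

For the resulting series, $a_u=1$. With $u=e^z$, $z\ge l_1$ and $I=(\log y,\infty)\cap[l_0,l_1]$, there is a constant $c'>0$ such that
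\[
 p_u(y)=c'\int_Im(z,w)\,dw,\qquad b_u(y)=c'\int_Im(z-w,w)\,dw,\qquad \bar F_t(y)=c'|I|.
\]
In both examples, $\varepsilon>0$ is chosen so small that the bounds on $m$ hold.

(a) Take $m(z,w)=1+\varepsilon f(z)+\varepsilon f(z+w)$ with $f(z)=e^{-\rho z/2}\sin(e^{\rho z/2})$. Both $f$ and $f'$ are bounded on $[0,\infty)$. Substituting $x=e^{\rho z/2}$ and integrating by parts shows that $\int_z^{z'}f=O(e^{-\rho z})$, uniformly in $z'\ge z$. Since
\[
 m(z-w,w)-m(z,w)=\varepsilon\big(f(z-w)-f(z+w)\big),
\]
we get $\Delta(u)=O(u^{-\rho})$. On the other hand, $p_u(y)-\bar F_t(y)=c'\varepsilon|I|f(z)+O(u^{-\rho})$, uniformly in $y$.

(b) Take $m(z,w)=1+\varepsilon\cos(2\pi z/w)$. Then $m(z-w,w)=m(z,w)$, so $\Delta(u)=0$. Integration by parts in the variable $1/w$ gives, uniformly in $l\in[l_0,l_1]$,
\[
 \int_l^{l_1}\cos(2\pi z/w)\,dw=\frac{l^2\sin(2\pi z/l)-l_1^2\sin(2\pi z/l_1)}{2\pi z}+O(z^{-2}).
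\]
Thus $B(u)=O(1/z)$. For $l=l_0$, the numerator has modulus at least $l_1^2-l_0^2$ whenever $\sin(2\pi z/l_1)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
Let $E=\{X_t>yX_0>0\}$, and put $W=X_t/X_0$ on $E$.

(a) Fix $1<a<s<1+\kappa$. Let $u_0$ be so large that $a_u\le a$, and hence $b_u(y)\ge b_u(y;a)$, for $u\ge u_0$. On $E$ we have $(X_t^s-u_0^s)_+\ge W^s(X_0^s-u_0^s)_+$. Therefore
\begin{align*}
 \int_{u_0}^\infty su^{s-1}v(u)b_u(y)\,du
 &\ge\EE[W^{-a}(X_t^s-u_0^s)_+;E]\\
 &\ge y^{s-a}\EE[(X_0^s-u_0^s)_+;E]
 =y^{s-a}\int_{u_0}^\infty su^{s-1}v(u)p_u(y)\,du.
\end{align*}
The last integral is positive and finite, because $v(u)p_u(y)=u^{-1-\kappa+o(1)}$. Hence $\sup_{u\ge u_0}b_u/p_u\ge y^{s-a}$. Let $u_0\to\infty$, and then $a\downarrow1$ and $s\uparrow1+\kappa$.

For sharpness, apply Lemma~\ref{le:realize} with $\PP[U>u]=u^{-1-\kappa}$, $u\ge1$, and $U'=yU+1$. Then $v(u)p_u(y)=c'u^{-1-\kappa}$ and $v(u)b_u(y)\sim c'y^{-1}(u/y)^{-1-\kappa}$.

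(b) Let $y=y_1<\dots<y_m$, where $y_2,\dots,y_m$ are not atoms of $H$. We have
\[
 v(u)b_u(y)\ge\sum_{j<m}y_{j+1}^{-a_u}\,\PP[X_0>u/y_j,\ y_j\le W<y_{j+1},\ E].
\]
The function $v(u)p_u(y)=\PP[X_0>u,\,E]$ is regularly varying with index $-1-\kappa$. After division by it, the sum converges to $\sum_{j<m}y_{j+1}^{-1}y_j^{1+\kappa}\PP[y_j\le H<y_{j+1}]$. Refining and extending the partition yields $\EE[H^\kappa]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:coverage}]
By Proposition~\ref{pr:location}, the coverage tends to zero along any subsequence on which $k_np_{u_n}/\log n\to\infty$ and $\liminf b_{u_n}/p_{u_n}>1$. This gives the first claim. For the second, choose $u^{(j)}\to\infty$ along which $\liminf b_u/p_u>1$ and such that the integers $n_j=\lceil(u^{(j)})^{2+\kappa}\rceil$ are distinct. Put $u_{n_j}=u^{(j)}$, and $u_n=n^{1/(2+\kappa)}$ for all other $n$. These thresholds are in the range required by (M), and $k_np_{u_n}=u_n^{1+o(1)}$.
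\end{proof}

The next proof uses big and small blocks, with a bound on pairs of summands that excludes clustering. This is a standard route to stable limits for dependent variables; cf.\ \citet{D83}.

\begin{proof}[Proof of Theorem~\ref{th:sv}]
\emph{Step 1: one summand.} By scaling, assume $c=\EE[\sigma_0]=1$. For all $x>0$, we have $\PP[Z_0>x]\le C/x$ and $|\PP[Z_0>x]-1/x|\le Cx^{-1-\delta}$. Thus $uv(u)$ and $a_u$ both equal $1+O(u^{-\delta})$. Conditionally on $\sigma=(\sigma_i)$,
\[
 \EE[X_0^{-1};X_0>u\mid\sigma]=\int_u^\infty x^{-2}\PP[u<X_0\le x\mid\sigma]\,dx
 =\frac{\sigma_0}{2u^2}+O(\sigma_0^{1+\delta}u^{-2-\delta}),
\]
and $\EE[X_0^{-1-\delta};X_0>u\mid\sigma]\le C\sigma_0u^{-2-\delta}$. Integrating first over $Z_{\pm t}$ gives, uniformly in $x>0$,
\begin{equation}\label{eq:pair}
 \PP[X_0>u,\ X_{\pm t}>xX_0]=\frac{c_tv(u)^2}{2x}\big(1+O(u^{-\delta}+(xu)^{-\delta})\big).
\end{equation}
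The left-hand side is also at most $Cv(u)^2/x$. Both statements remain true with $X_{\pm t}\ge xX_0$. Taking $x=y$ gives the expansion of $p_u(y)$.

Write $u=u_n$ and $V_i=V_i(1)$. By \eqref{eq:pair}, for $0<x<x_*$,
\begin{equation}\label{eq:levy}
 n\PP[V_0>x]=\lambda_n\Big(\frac1x-\frac1{x_*}+O(x^{-1-\delta}u^{-\delta})\Big),\qquad
 n\PP[V_0>x]\le\min(k_n,C\lambda_n/x).
\end{equation}
Integrating over $(0,1/u)$ and $(1/u,x_*)$ separately gives $n\EE[V_0]=\lambda_n(\log u+O(1))$. The factor $n$ cancels, so this expansion of $b_u(y;1)$ holds for arbitrary $u\to\infty$. By \eqref{eq:exponent} with $N=u$, it carries over to $b_u(y)$, which proves \eqref{eq:svcenters}. Since $\delta<1$, \eqref{eq:levy} also gives $n\EE[V_0^2]\sim\lambda_nx_*$.

Now assume (M). Let $d_n$ be $\lambda_n^{1/2}$, $1$ and $\lambda_n$ in cases (i), (ii) and (iii), respectively. Put
\[
 \nu_n=\EE[V_0;V_0\le d_n],\qquad \psi_n=\EE[e^{\ii sV_0/d_n}]-1,\qquad \Psi_n(s)=n(\psi_n-\ii s\nu_n/d_n).
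\]
Then $\exp\Psi_n(s)$ converges to the characteristic function of the asserted limit. In case (i), this follows from a Taylor expansion, since $V_0/d_n\to0$ uniformly. In case (ii), use \eqref{eq:levy} and dominated convergence in $\Psi_n(s)=\int_0^{x_*}\ii s(e^{\ii sx}-1)\,n\PP[V_0>x]\,dx$. In case (iii), $d_nu\asymp k_n\to\infty$. Hence $n\PP[V_0/d_n>x]$ converges to $1/x$ for every $x>0$ and is bounded by $C/x$, which suffices.

\emph{Step 2: dependence.} For $x\ge e$, we have $\EE[X_i;X_i<x\mid\sigma]\le C(1+\sigma_i)\log x$. Since $x^{-1}\log x$ decreases, for $i\ne j$,
\[
 \EE[X_i/X_j;\ X_i<X_j,\ X_j>u\mid\sigma]\le C(1+\sigma_i)\sigma_j\,u^{-2}\log u.
\]
For $h\ge1$ with $h\ne t$, the variables $V_0$ and $V_h$ are independent given $\sigma$. Thus $\EE[V_0V_h]\le Cu^{-4}\log^2u$, and $(\EE[V_0])^2$ obeys the same bound. For $h=t$, we use
\[
 V_0V_t\le(X_{-t}/X_t)\,\1(X_{-t}<X_t,\ X_t>u)\,\1(X_0>u).
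\]
It gives $\EE[V_0V_t]\le Cu^{-3}\log u$ and $\PP[V_0V_t>0]\le Cu^{-2}$. With $\bar V_i=\min(V_i/d_n,1)$ and $q=\lceil\log^3n\rceil$, it follows that
\begin{equation}\label{eq:anticluster}
 nq(\EE[\bar V_0])^2+n\sum_{h=1}^q\EE[\bar V_0\bar V_h]
 \le\frac{C\lambda_n^2\log^5n}{nd_n^2}+C\min\Big(\frac{\lambda_n\log u}{ud_n^2},\,\lambda_n\Big)\to0.
\end{equation}
Indeed, $\lambda_n^2/(nd_n^2)=O(n^{-1}+v_n^2)$. The first entry of the minimum tends to zero in cases (i) and (ii), and the second in case (iii).

For complex numbers of modulus one, $|\prod_iz_i-1-\sum_i(z_i-1)|\le\sum_{i<j}|z_i-1||z_j-1|$. Also $|e^{m\psi_n}-1-m\psi_n|\le m^2|\psi_n|^2$, because $\operatorname{Re}\psi_n\le0$. By \eqref{eq:anticluster}, uniformly in $m\le q$,
\[
 \EE\Big[\exp\Big(\ii s\sum_{i=1}^mV_i/d_n\Big)\Big]=e^{m\psi_n}+o(m/n).
\]
Let $I\subset\{1,\dots,n\}$ be a union of intervals of length at most $q$, separated by gaps of at least $\log^2n$. By geometric mixing, the characteristic function of the sum over $I$ factorizes over these intervals up to $o(1)$. Hence
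\[
 \EE\Big[\exp\Big(\ii s\sum_{i\in I}(V_i-\nu_n)/d_n\Big)\Big]=\exp(|I|\Psi_n(s)/n)+o(1).
\]
Split $\{1,\dots,n\}$ into alternating intervals of lengths $q$ and $\lceil\log^2n\rceil$, and apply this to each of the two unions. The short intervals contain $o(n)$ indices and so contribute $o_P(1)$. Thus $(T(1)-n\nu_n)/d_n$ converges to the asserted law.

\emph{Step 3: the exponent and the centering.} By \eqref{eq:exponent},
\begin{equation}\label{eq:Vdiff}
 |V_i(a_u)-V_i|\le Cv_n^\delta V_i\log n+n^{-4}.
\end{equation}
In cases (ii) and (iii), this gives $\EE|T(a_u)-T(1)|=o(d_n)$. In case (i), together with \eqref{eq:var}, it gives $\var(T(a_u)-T(1))=o(\lambda_n)$. Moreover, $\mu_n=O(\lambda_n\log n)$, $n^{-3}=o(d_n)$ and $\lambda_nk_n^{-1/2}/d_n=O(k_n^{-1/2}+v_n^{1/2})$. Lemma~\ref{le:hill} therefore yields
\[
 k_n(\hat b_n-b_{u_n})=T(1)-n\EE[V_0]+o_P(d_n).
\]
In cases (i) and (ii), $\EE[V_0]=\nu_n$ eventually. In case (iii), \eqref{eq:levy} gives
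\[
 n(\EE[V_0]-\nu_n)=\lambda_n\,n\PP[V_0>\lambda_n]+\int_{\lambda_n}^{x_*}n\PP[V_0>x]\,dx
 =\lambda_n\big(\log(x_*/\lambda_n)+o(1)\big).
\]
This proves the three limits for $\hat b_n$.

For $\hat p_n$ in case (i), repeat the argument with $\1(X_i>u,\,X_{i+t}>yX_i)$ in place of $V_i$. By \eqref{eq:pair}, $n$ times its second moment is again asymptotic to $\lambda_nx_*$. The product moments are $O(u^{-4})$ for $h\ne t$ and $O(u^{-3})$ for $h=t$. Replacing $K_n$ by $k_n$ costs $O_P(\lambda_n(\log n/k_n)^{1/2})=o_P(d_n)$.

\emph{Step 4: overshoot and bootstrap.} By \eqref{eq:svcenters}, $k_n\hat b_n/\lambda_n$ equals $\log(1/v_n)+O_P(1)$ in cases (i) and (ii). It equals $\log(\lambda_n/v_n)+O_P(1)=\log k_n+O_P(1)$ in case (iii). Every subsequence has a further subsequence falling under one of the cases, so \eqref{eq:overshoot} follows. In particular, $k_n\hat b_n$ is of exact order $\lambda_n\log n$ in probability.

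Let $x_n=\lambda_n(\log n)^{1/2}$. By \eqref{eq:levy}, $\PP[\max_{i\le n}V_i>x_n]\to0$ and $n\EE[V_0^2;V_0\le x_n]\le C\lambda_nx_n$. For $\phi_i=V_i\1(V_i\le x_n)$, the right-hand side of \eqref{eq:bootvar} is therefore at most
\[
 C\lambda_n^2(\log n)^{3/2}+Cn^{-9}+C(r_n/n)\lambda_n^2\log^2n=o(\lambda_n^2\log^2n).
\]
So $T^*(1)-T(1)=o_P(\lambda_n\log n)$. By \eqref{eq:Vdiff} and Lemma~\ref{le:hill}, $\hat b_n^*/\hat b_n\to1$ in probability. The same then holds for its conditional quantiles, and the claims about $J_n$ follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:size}]
For iid regularly varying observations, bounded convergence gives
\[
 v(u)p_u(y)=\EE[v(yX_0);X_0>u]\sim v(u)^2/(2y),\qquad y\ge1.
\]
Hence Theorem~\ref{th:ratio}(b) applies at level $1$, with $\kappa=1$ and $\PP[H>x]=1/x$. It gives $b_u(1)/v(u)\to\infty$. If $nv_n^2/\log n\to\infty$, the claim follows from Proposition~\ref{pr:location}.

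Under (SV), Theorem~\ref{th:sv} shows that the left endpoint of $J_n$ is of exact order $v_n\log n$. Applied at $\tilde u_n$, it shows that the bootstrap deviations there are $o_P(v_n\log n)$. Since $\tilde K_n/K_n=O_P(1)$, the rescaled endpoints also equal $\hat b_n(1+o_P(1))$.
\end{proof}

We use two classical results for the GARCH model. The first is the Kesten--Goldie theorem \citep[Theorem~4.1]{G91}. Suppose that $A>0$, that $\log A$ is nonarithmetic, that $\EE[A^\alpha]=1$ and that $\EE[A^\alpha\log^+A]<\infty$. Then, for $\omega>0$, the solution of $S\overset{d}{=}\omega+AS$, with $S$ independent of $A$, satisfies $\PP[S>x]\sim cx^{-\alpha}$ for some $c>0$. The second is the local limit theorem of \citet{S65}. For a centered nonlattice random walk $(L_m)$ with finite variance and for each $h>0$,
\[
 m^{1/2}\PP[z<L_m\le z+h]-h\varphi(zm^{-1/2})\to0\quad\text{uniformly in }z,
\]
where $\varphi$ is the centered normal density with the variance of $L_1$. We combine it with exponential tilting, as in \citet{BR60}.

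\begin{proof}[Proof of Theorem~\ref{th:garch}]
Square the series, the threshold and the level, and keep the symbols $X_i,u,y,\alpha$ for the transformed quantities. Then $X_i=S_i\zeta_i$ with $S_i=\sigma_i^2$ and $\zeta_i=Z_i^2$, and $\EE[A_0^\alpha]=1$. We have $\PP[S_0>x]=cx^{-\alpha}(1+e(x))$, where $e$ is bounded on $(0,\infty)$ and vanishes at infinity. Hence $v=v(u)\sim c_0u^{-\alpha}$ with $c_0=c\EE[\zeta_0^\alpha]$. Iterating the recursion gives
\[
 X_t=WX_0+Q,\qquad W=A_0\cdots A_{t-1}\zeta_t/\zeta_0,\qquad Q=\omega\zeta_t\sum_{j=1}^tA_j\cdots A_{t-1}.
\]
Here $S_0$ is independent of $(\zeta_0,W,Q)$, and $Q$ is independent of $(S_0,\zeta_0)$. Also $\PP[Q>x]\le v(x)$. Letting $u\to\infty$ for fixed $t$ gives the known formula $\bar F_t(x)=\EE[\zeta_0^\alpha;W>x]/\EE[\zeta_0^\alpha]$; cf.\ \citet[Section~3]{DK20}. Abbreviate $\pi=\bar F_t(y)$, $\ell=\ell(u)$ and $g_t=t^{-1/2}e^{-\gamma t}$.

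\emph{Step 1: the term $WX_0$.} Let $s\in(0,\alpha)$ minimize $\EE[A_0^s]$, and write $\EE_s$ for expectation when the law of each $A_i$ is tilted by $e^\gamma A_i^s$. Under this law, $L=\log(A_1\cdots A_{t-1})$ is a centered nonlattice random walk with finite variance. We have
\[
 \PP[L>z]=e^{-\gamma(t-1)}e^{-sz}\EE_s[e^{-s(L-z)};L>z].
\]
Partition $(z,\infty)$ into intervals of equal length and apply the local limit theorem. It follows that $t^{1/2}$ times the last expectation is bounded uniformly in $z$ and $t$. For fixed $z$, it converges to a positive constant that does not depend on $z$. Conditioning on $(\zeta_0,\zeta_t)$, we obtain, for $f\ge0$ and all $x>0$,
\begin{equation}\label{eq:llt}
 \EE[f(\zeta_0);W>x]\le Cg_tx^{-s}\EE[f(\zeta_0)(A_0/\zeta_0)^s].
\end{equation}
Since $\EE[\zeta_0^{\alpha-s}A_0^s]<\infty$, dominated convergence also gives $\bar F_t(x)\sim c_1g_tx^{-s}$ for each $x>0$, with $c_1>0$.

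For fixed $x,x',\varepsilon>0$, as $u,t\to\infty$,
\begin{gather}
 \PP[X_0>u,\,W>x]\sim v\bar F_t(x),\qquad
 \EE[W^{-\alpha};WX_0>x'u,\,W>x]\sim(x')^{-\alpha}v\bar F_t(x),\label{eq:chain}\\
 \EE[W^{-\alpha};WX_0>\varepsilon u,\,Q>\varepsilon u]=O(v^2).\label{eq:both}
\end{gather}
To see this, integrate over $S_0$. The second expectation in \eqref{eq:chain} becomes
\[
 c(x'u)^{-\alpha}\EE\big[\zeta_0^\alpha\{1+e(x'u/(W\zeta_0))\};W>x\big].
\]
On $\{\max(\zeta_0,W)\le M\}$, the function $e$ tends to zero uniformly. By \eqref{eq:llt}, the complement contributes an arbitrarily small multiple of $vg_t$ when $M$ is large. The first relation is proved in the same way. The expectation in \eqref{eq:both} is at most $C(\varepsilon u)^{-\alpha}\EE[\zeta_0^\alpha]\PP[Q>\varepsilon u]$.

For $\varepsilon\in(0,1/2)$,
\[
 \PP[X_0>u,\,W>y]\le vp_u(y)\le\PP[X_0>u,\,W>y-\varepsilon]+v\PP[Q>\varepsilon u].
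\]
Since $v=o(\ell)$, this proves the first part of \eqref{eq:garch}.

\emph{Step 2: the term $Q$.} Put $\Gamma(x)=\EE[X_0^\alpha;X_0<x]\sim\alpha c_0\log x$. We claim that, for fixed $x>0$ and $\varepsilon\in(0,1/2)$,
\begin{equation}\label{eq:fresh}
\begin{aligned}
 \EE[Q^{-\alpha}\Gamma(2Q);Q>xu]&=x^{-2\alpha}v\ell+o(v(\pi+\ell)),\\
 \Gamma(u^{1-\varepsilon})\EE[Q^{-\alpha};Q>u]&=(1-\varepsilon)v\ell+o(v(\pi+\ell)).
\end{aligned}
\end{equation}
Both left-hand sides are $O(v\ell)$, so there is nothing to prove if $\ell=o(\pi)$. Passing to subsequences, we may thus assume $\pi=O(\ell)$. Then $e^{-\gamma t}=O(v\log^2u)$, as one sees by separating $t\le\log^2u$ from $t>\log^2u$. By Markov's inequality, for every $x'>0$,
\[
 \PP[WX_0>x'u]\le C(x'u)^{-s}e^{-\gamma t}=o(v).
\]
Hence $v((x+x')u)-o(v)\le\PP[Q>xu]\le v(xu)$, and so $\PP[Q>xu]\sim x^{-\alpha}v$ for all $x>0$. Given $Q>xu$, the variable $Q/(xu)$ therefore converges to a Pareto variable $Y$ with $\EE[Y^{-\alpha}]=1/2$. As $z^{-\alpha}\log z$ is eventually decreasing, bounded convergence yields \eqref{eq:fresh}.

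\emph{Step 3: the backward center.} We have $vb_u(y;\alpha)=\EE[(X_0/X_t)^\alpha;X_t>\max(u,yX_0)]$, and the integrand is at most $\min(W^{-\alpha},(X_0/Q)^\alpha)$. For the upper bound, split the domain into three parts.
\begin{itemize}
\item If $Q\le\varepsilon X_t$, then $WX_0>(1-\varepsilon)u$ and $W>(1-\varepsilon)y$. We apply \eqref{eq:chain}.
\item If $WX_0\le\varepsilon X_t$, then $Q>(1-\varepsilon)u$ and $X_0<2Q$. We apply the first line of \eqref{eq:fresh}, using the independence of $Q$ and $X_0$.
\item Otherwise, both $Q$ and $WX_0$ exceed $\varepsilon u$. We apply \eqref{eq:both}.
\end{itemize}
Altogether, $b_u(y;\alpha)\le(1-\varepsilon)^{-\alpha-s}\pi+(1-\varepsilon)^{-2\alpha}\ell+o(\pi+\ell)$.

For the lower bound, consider the disjoint events
\[
 E_1=\{W>y,\ WX_0>u,\ Q\le\varepsilon u\},\qquad
 E_2=\{Q>u,\ X_0<u^{1-\varepsilon},\ W\le\varepsilon u^\varepsilon\}.
\]
For large $u$, both lie in the domain of integration. On $E_1$ we have $X_t\le(1+\varepsilon)WX_0$. By \eqref{eq:chain} and \eqref{eq:both}, its contribution is at least $(1+\varepsilon)^{-\alpha}v\pi+o(v(\pi+\ell))$.

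On $E_2$ we have $X_t\le(1+\varepsilon)Q$. Without the restriction on $W$, the expectation $\EE[(X_0/Q)^\alpha;E_2]$ would be the second line of \eqref{eq:fresh}. Choose $0<\theta<\min(s\varepsilon,\alpha-s)$. By \eqref{eq:llt}, the restriction removes at most
\[
 u^{\theta-\alpha}\EE[S_0^{\alpha-\theta}]\,\EE[\zeta_0^{\alpha-\theta};W>\varepsilon u^\varepsilon]
 =O(vg_tu^{\theta-s\varepsilon})=o(v\pi).
\]
Thus $b_u(y;\alpha)\ge(1+\varepsilon)^{-\alpha}(\pi+(1-\varepsilon)\ell)+o(\pi+\ell)$. Letting $\varepsilon\downarrow0$ completes the proof of \eqref{eq:garch}.

Along any subsequence on which $\ell/\pi\to\chi\in[0,\infty]$, \eqref{eq:garch} gives $b_u(y;\alpha)/p_u(y)\to1+\chi$. Finally,
\[
 \log(\ell/\pi)=\gamma(t-t^*(u))+\tfrac12\log(t/t^*(u))+O(1).
\]
The first two terms on the right have the same sign, and the second is bounded when the first is. This proves both equivalences.
\end{proof}

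\begin{proof}[Proof of Corollary~\ref{co:garch}]
By \eqref{eq:garch}, $b_{u_n}(y;\alpha)\ge(1+o(1))\ell(u_n)$. Together with \eqref{eq:exponent} for $N=n$, this gives $b_{u_n}(y)\sim b_{u_n}(y;\alpha)$. Since $nv_n^2\to\infty$, it also gives $k_nb_{u_n}/\log n\to\infty$. The last paragraph of the preceding proof shows that $\liminf b_{u_n}/p_{u_n}>1$. Now apply Proposition~\ref{pr:location}.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Bahadur and Ranga Rao(1960)]{BR60}
Bahadur, R.~R. and R.~Ranga Rao (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

\bibitem[Basrak and Segers(2009)]{BS09}
Basrak, B. and J.~Segers (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.

\bibitem[Bilayi-Biakana et~al.(2020)]{BKS20}
Bilayi-Biakana, C., R.~Kulik, and P.~Soulier (2020). Statistical inference for heavy tailed series with extremal independence. \emph{Extremes} 23. arXiv:1804.10948.

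\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N.~H., C.~M. Goldie, and J.~L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Davis(1983)]{D83}
Davis, R.~A. (1983). Stable limits for partial sums of dependent random variables. \emph{Ann. Probab.} 11, 262--269.

\bibitem[Davis et~al.(2018)]{DDSW18}
Davis, R.~A., H.~Drees, J.~Segers, and M.~Warcho\l{} (2018). Inference on the tail process with application to financial time series modelling. \emph{J. Econometrics} 205, 508--525. Numbering refers to arXiv:1604.00954.

\bibitem[Davis and Mikosch(2009)]{DM09}
Davis, R.~A. and T.~Mikosch (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli} 15, 977--1009.

\bibitem[Drees(2015)]{D15}
Drees, H. (2015). Bootstrapping empirical processes of cluster functionals with application to extremograms. arXiv:1511.00420.

\bibitem[Drees et~al.(2021)]{DJN21}
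Drees, H., A.~Jan{\ss}en, and S.~Neblung (2021). Cluster based inference for extremes of time series. \emph{Stochastic Process. Appl.} 142. arXiv:2103.08512.

\bibitem[Drees and Kne\v{z}evi\'c(2020)]{DK20}
Drees, H. and M.~Kne\v{z}evi\'c (2020). Peak-over-threshold estimators for spectral tail processes: random vs deterministic thresholds. \emph{Extremes} 23. arXiv:1901.05501.

\bibitem[Drees et~al.(2015)]{DSW15}
Drees, H., J.~Segers, and M.~Warcho\l{} (2015). Statistics for tail processes of Markov chains. \emph{Extremes} 18, 369--402.

\bibitem[Goldie(1991)]{G91}
Goldie, C.~M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 126--166.

\bibitem[Ledford and Tawn(1997)]{LT97}
Ledford, A.~W. and J.~A. Tawn (1997). Modelling dependence within joint tail regions. \emph{J. Roy. Statist. Soc. Ser. B} 59, 475--499.

\bibitem[Resnick(2002)]{R02}
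Resnick, S. (2002). Hidden regular variation, second order regular variation and asymptotic independence. \emph{Extremes} 5, 303--336.

\bibitem[Stone(1965)]{S65}
Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 546--551.

\end{thebibliography}
\end{document}
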